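# LoadSync: Exact Stability Limits of Model Aggregation under Dynamic Data Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—In edge-cloud continuous learning, offloading changes how much data each node processes between two model aggregations. The EdgeC3 framework accounts for this by weighting every local gradient by the current load of its node. With constant loads, training on smooth convex losses is stable for every aggregation period. This paper asks how long aggregation can be postponed once the loads move. We first give a scalar recursion that decides stability exactly for every load schedule. When this test fails, training diverges geometrically on a noiseless least-squares stream in the plane. For learning rate η, smoothness β and small relative load fluctuation ε, the critical period is Θ(1/(ηβε)) on arbitrary streams. It is Θ(1/(ηβε²)) on a fixed noiseless least-squares dataset, where moving data is the only cause of divergence. Under strong convexity we find the tolerable fluctuation with its sharp leading constant. Finally, we design an online rule that keeps every round stable using the minimum possible number of aggregations.**

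## I. Introduction

Edge applications often train models on data streams collected at many devices. Two mechanisms keep the cost of this training low. *Periodic aggregation* lets each node take τ local steps before synchronizing [2]. *Data offloading* moves samples to nodes that currently have spare capacity [5]. The EdgeC3 framework of Lin et al. [1] runs these mechanisms at two timescales: it revises offloading at every step and the aggregation period once per round.

A node's share of the data therefore changes *within* a round. To count every sample of a timestep equally, the global update of [1] weights each local gradient by that changing share. With constant shares, this update averages the local models. It is then nonexpansive for every τ, because each local gradient step is [3]. With changing shares, it is no longer an average of models. We ask:

*How much can offloading move the loads before aggregation becomes necessary just to keep training stable?*

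Three obstacles arise. 1) The drift bound in [1] grows exponentially in ηβτ even for constant loads, so it cannot separate stable schedules from unstable ones. 2) The losses change at every step, so there is no common eigenbasis in which to study the dynamics. 3) Aggregation times must be chosen before future loads are known.

We know of no earlier work on this question. Our **technical contributions** are as follows.

First, we characterize stability exactly (Theorem 1). One scalar recursion per node gives an index Λ, and the largest safe server step size is exactly 1/Λ. The criterion is convex in the load shares.

Second, we derive matching safe and unsafe ranges for arbitrary streams, fixed datasets and strongly convex losses (Theorems 2–4). Arbitrarily small fluctuations can cause divergence, even when the pooled loss never changes and is perfectly conditioned. We also replace the exponential drift bound by one of order τ^{3/2}, and show that this order is attained (Theorem 5).

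Third, we give an online aggregation rule that matches the offline minimum number of stable rounds (Theorem 6). We also determine exactly what can be gained by changing the local learning rates instead (Proposition 1).

## II. Related Work

Three lines of work bear on our question.

**Federated learning with offloading and streams.** Wang et al. [4] adapt the aggregation period using an exponential drift bound. Offloading is added in [5], and [1] optimizes both decisions online. Marfoq et al. [6] weight streaming samples differently from round to round. The sharpest analyses of local training [7], [8] keep the weight of each node constant within a round. The instability studied here cannot occur in that case.

**Weighted accumulation of local gradients.** The closest work is that of Charles and Konečný [9]. They allow general per-step weights, covering federated averaging and first-order meta-learning. For fixed quadratic losses, they show that such methods minimize a surrogate loss. Charles and Rush [10] show that this gradient structure can fail beyond quadratics. FedNova [11] also allows weighted accumulation, with an analysis for ηβτ = O(1). We give a necessary and sufficient condition for all smooth convex losses, all nonnegative weights and all τ.

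**Worst-case analysis of operator compositions.** For constant weights, our index reduces to the composition constant for averaged operators [12], whose tightness is studied in [13]. Our use of quadratic constraints and interpolation follows [14], [15]. Testing a quadratic form by a Riccati recursion is the classical Legendre–Jacobi idea. Dragging a model through slowly rotating regression tasks appears in the study of catastrophic forgetting [16]. There the distance to the solution never increases. We show that reweighting the increments of such a motion can make it grow.

## III. System Model

### A. Data offloading and loads

There are $U$ computation nodes. After offloading at step $t$, node $u$ holds $H_u(t)$ samples with average loss $F_{u,t}:\mathbb R^d\to\mathbb R$. Its *load share* and the *pooled loss* are
$$p_u(t)=\frac{H_u(t)}{\sum_{u'}H_{u'}(t)},\qquad F_t=\sum_u p_u(t)F_{u,t}.$$
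A node without data takes no step, and such steps are deleted from its sequence.

For $0<\varepsilon<1$, a round is **ε-fluctuating** if some positive probability vector $\bar p$ satisfies $|p_u(t)-\bar p_u|\le\varepsilon\bar p_u$ for all nodes and steps of the round.

### B. Collaborative training

A round has steps $t=0,\dots,\tau-1$. Each node starts from the global model, $w_u(0)=w$, and runs
$$w_u(t+1)=w_u(t)-\eta\nabla F_{u,t}(w_u(t)).\tag{1}$$
The server then broadcasts
$$\mathcal A(w)=w-\gamma\eta\sum_{t=0}^{\tau-1}\sum_u p_u(t)\nabla F_{u,t}(w_u(t)).\tag{2}$$
Here $\gamma>0$ is a server step size, equal to 1 unless stated otherwise. Each node uploads one accumulated vector per round.

Rule (2) is Eq. (5) of [1] iterated over the round. We read that equation as a recursion because Lemma 1 of [1] uses the global model at every step. The pseudocode of [1] uploads only the last gradient, a variant that we cover in Section VI. The weights $p_u(t)$ are the only ones for which a round agrees with centralized gradient descent to first order in η on every stream, as linear losses show.

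**Assumption 1.** *Each $F_{u,t}$ is convex and β-smooth, and $0<\eta\le1/\beta$.*

We write
$$s=\eta\beta,\qquad c=\frac2s-1,\qquad S=\eta\beta\tau,$$
so that $1/s\le c\le2/s$.

A round is **stable** if $\|\mathcal A(w)-\mathcal A(w')\|\le\|w-w'\|$ for all $w,w'$, in every dimension and for all losses satisfying Assumption 1.

A *noiseless least-squares* stream has $F_{u,t}(w)=\frac12(w-w^*)^\top A_{u,t}(w-w^*)$, with $0\preceq A_{u,t}\preceq\beta I$ and a common $w^*$.

## IV. Problem Formulation and Analysis

This section characterizes stable rounds and derives the resulting limits on the aggregation period. All proofs are in the Appendix.

### A. An exact stability test

For $p>0$, define
$$\Phi_p(\lambda)=\begin{cases}\lambda+\dfrac{(p-\lambda)^2}{(c+1)p-\lambda},&0\le\lambda<(c+1)p,\\[2mm] \infty,&\text{otherwise.}\end{cases}\tag{3}$$
Set $\Phi_0(0)=0$ and $\Phi_0(\lambda)=\infty$ for $\lambda>0$. The **load index** of a round is
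$$\Lambda=\sum_u\lambda_u,\qquad \lambda_u=\Phi_{p_u(0)}\circ\cdots\circ\Phi_{p_u(\tau-1)}(0).\tag{4}$$

For an array of vectors $y=(y_{u,t})$, let $Y_{u,t}=\sum_{j<t}y_{u,j}$ and
$$g(y)=\sum_{u,t}p_u(t)y_{u,t},\qquad Q(y)=\sum_{u,t}p_u(t)\Big[(c+1)\|y_{u,t}\|^2+2\langle Y_{u,t},y_{u,t}\rangle\Big].$$

**Lemma 1.** *We have $\Lambda=\sup_y\{2g(y)-Q(y)\}$ over scalar arrays. Moreover, $\gamma\Lambda\le1$ if and only if $Q(y)\ge\gamma\|g(y)\|^2$ for all scalar arrays, or equivalently for all vector arrays.*

The next theorem holds for arbitrary nonnegative weights, which need not sum to one.

**Theorem 1.** *(Exact stability criterion). The following are equivalent.*

1. *$\gamma\Lambda\le1$.*
2. *The round is stable.*
3. *$\mathcal A$ is nonexpansive whenever $d=3$ and each node uses one convex β-smooth loss at all steps.*
4. *If the same weights are used in every round, the global model stays bounded on every noiseless least-squares stream in $\mathbb R^2$, from every initial point.*

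*If $\gamma\Lambda>1$, the error grows geometrically from some initial point on such a stream that repeats every two rounds.*

By Lemma 1, Λ is a supremum of linear functions of the weights. When no data are discarded, stability is therefore a convex constraint on the offloading fractions.

### B. Limits on the aggregation period

**Theorem 2.** *(Arbitrary streams). Let*
$$\tau_1=\frac{c\sqrt{1-\varepsilon^2}}{\varepsilon},\qquad \tau_2=\tau_1+\frac{c(1-\varepsilon)}{\varepsilon}<2\tau_1.$$

*(a) If $\tau\le\tau_1$, every ε-fluctuating round is stable.*

*(b) If $\tau<\tau_2$, there is a $\gamma>0$ for which every ε-fluctuating round is stable.*

*(c) If $\tau\ge\tau_2$ is even, there is an ε-fluctuating round that is unstable for every $\gamma>0$. It has two nodes and a single change of load.*

The examples behind (c) change both the loads and the pooled loss. The next result isolates the effect of offloading.

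**Theorem 3.** *(Fixed dataset). Consider noiseless least squares with the same pooled loss $F$ at all times. Let all rounds be ε-fluctuating and have the same length, with $S\ge1$. Let $w_k$ be the global model after $k$ rounds.*

*(a) If $\varepsilon\sqrt S\le1/9$, then*
$$\|w_k-w^*\|^2\le\tfrac43\|w_0-w^*\|^2,\qquad \sum_{k\ge0}F(w_k)\le5\beta\|w_0-w^*\|^2.$$

*(b) If $\varepsilon\sqrt S>27$ and ε is rational, there are a finite dataset in $\mathbb R^2$ with $F(w)=\frac\beta4\|w-w^*\|^2$ and an offloading schedule on $O(\sqrt{\tau/s})$ nodes under which $F(w_k)$ grows geometrically from every $w_0\ne w^*$. Every sample is processed exactly once at every step.*

Centralized gradient descent converges linearly on this dataset. The instability also survives the ρ-Lipschitz assumption of [1]. If each squared loss is replaced by its ρ-Lipschitz Huber version, the trajectory is unchanged until the global error exceeds $\rho/\beta$.

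**Theorem 4.** *(Strong convexity). Suppose every $F_{u,t}$ is also μ-strongly convex, with $\kappa=\beta/\mu>1$. Put $s'=\eta\mu$ and*
$$\varepsilon_1=\frac{\sqrt{2ss'(2-s-s')}}{s+s'},\qquad \varepsilon_2=\frac{\sqrt{ss'(2-s)(2-s')}}{s-s'}.$$
*If $\varepsilon\le\varepsilon_1$, every ε-fluctuating round is nonexpansive, whatever its length. If $\varepsilon>\varepsilon_2$, training on two nodes can diverge for every sufficiently large τ. As $\kappa\to\infty$, both thresholds equal $(1+O(1/\kappa))\sqrt{(4-2s)/\kappa}$.*

### C. Upper bound on model drift

Let $v(0)=w$ and $v(t+1)=v(t)-\eta\nabla F_t(v(t))$ be the centralized trajectory.

**Assumption 2.** *$\|\nabla F_{u,t}(x)-\nabla F_t(x)\|\le\delta$ for all $u$, $t$ and $x$.*

**Theorem 5.** *(Drift). Under Assumptions 1 and 2, every ε-fluctuating round satisfies*
$$\|\mathcal A(w)-v(\tau)\|\le\eta\delta\tau\big(2+\varepsilon\sqrt S\big).$$
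*For even τ with $S\ge2$, some two-node instance has drift at least $\eta\delta\tau\,\varepsilon\sqrt S/9$.*

Thus load fluctuation adds a term of order $\tau^{3/2}$ to the linear bound for constant loads.

### D. Problem formulation

Given the loads chosen by an offloading controller over $T$ steps, we seek aggregation times $0=t_0<\dots<t_K=T$ that solve
$$\text{minimize } K\quad\text{subject to}\quad\Lambda[t_k,t_{k+1})\le1\ \text{ for all }k.\tag{5}$$
Here $\Lambda[a,b)$ is the load index of steps $a,\dots,b-1$. The loads of step $t$ become known only when that step starts.

## V. Online Algorithm Design

### A. Longer-timescale control: deciding aggregation times

LoadSync extends the current round for as long as the test allows. It reads only the loads. Its parameter $\hat\beta\in[\beta,1/\eta]$ replaces β in the definition of $c$, both in the algorithm and in (5).

**Algorithm 1: LoadSync, procedure in the cloud**

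1. Set $a\leftarrow0$ and broadcast the initial model $w_0$.
2. For $t=0,\dots,T-1$:
   - Obtain the shares $p_u(t)$ and compute $\Lambda[a,t+1)$ by (3)–(4).
   - If it exceeds 1, aggregate steps $a,\dots,t-1$ by (2), broadcast the result, and set $a\leftarrow t$.
   - Let the nodes perform step $t$ by (1).
3. Aggregate the last round.

### B. Finer-timescale control: adjusting local learning rates

If the local optimizer can be modified, node $u$ may use a rate $\eta_u(t)$ in (1) while the server keeps (2).

**Proposition 1.** *Local rates that make a given round stable exist if and only if*
$$\eta\beta P\le2,\qquad\text{where } P=\sum_u\max_tp_u(t).$$
*In that case $\eta_u(t)=\eta P\,p_u(t)/\max_jp_u(j)$ works.*

An ε-fluctuating round has $P\le1+\varepsilon$, so this rescaling removes the instabilities of Section IV-B. It requires the peak loads in advance. When the peaks add up to more than $2/(\eta\beta)$, no choice of local rates helps.

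### C. Theoretical analysis

**Theorem 6.** *For every load sequence, Algorithm 1 returns an optimal solution of (5). If $\hat\beta\ge4\beta$, then for all losses satisfying Assumption 1 and every comparator $w^*$,*
$$\sum_{t<T}\sum_up_u(t)\big[F_{u,t}(w_u(t))-F_{u,t}(w^*)\big]\le\frac{\|w_0-w^*\|^2}{2\eta}+\frac2{\hat\beta}\sum_{t<T}\sum_up_u(t)\|\nabla F_{u,t}(w^*)\|^2.$$

If the losses have a common minimizer, the cumulative excess loss of the local models is therefore bounded independently of the horizon and of the offloading decisions.

## VI. Worked Examples

We report no experiments. The following values can be checked by hand.

*1) Constant loads.* Here $\Lambda=\tau/(\tau+c)<1$. This recovers the constant of [12] and the stability of federated averaging.

*2) One swap.* Take $\eta=1/\beta$ and $\tau=2$. Let two nodes have shares $(x,1-x)$ and then $(1-x,x)$. Each node contributes $2p(0)^2/(4p(0)-p(1))$ if the denominator is positive.

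| $x$ | Λ | Outcome |
|---|---|---|
| 1/4 | 10/11 | Stable |
| 2/9 | 17/13 | Stable only for $\gamma\le13/17$ |
| 1/5 | ∞ | Unstable for every $\gamma>0$ |

*3) Small fluctuations.* With $\eta=1/\beta$ and loads within ±5% of a baseline, every $\tau\le19$ is safe. With $\tau=40$, one load change per round can cause divergence for any server step size.

*4) Last gradient only.* The weights $(0,\dots,0,p)$ with $p>0$ and $\tau\ge2$ give $\Lambda=\infty$ when all local steps are taken. These are also the weights of first-order MAML [9]. By item 3 of Theorem 1, no positive server step size makes that method nonexpansive on all smooth convex tasks, however small η is.

## VII. Concluding Remarks and Future Work

Under load-weighted aggregation, offloading limits how long aggregation can be postponed. We determined this limit exactly for each load schedule and attained it online. For $\gamma=1$, the worst case over all ε-fluctuating schedules is determined only to about a factor of two, and the constants in Theorem 3 are not optimized. Our divergent examples coordinate the loads with the data. The threshold for loads drawn independently of the data remains open, as does the fixed-dataset threshold beyond least squares.

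## Appendix: Proofs

Let $x$ be the difference of two points, and let $y$ be η times the difference of the gradients of a convex β-smooth function at those points. Cocoercivity [17, Thm. 2.1.5] gives
$$2\langle x,y\rangle\ge(c+1)\|y\|^2,\quad\text{equivalently}\quad\|x-y\|^2\le\|x\|^2-c\|y\|^2.\tag{6}$$
Equality holds for the loss $\frac\beta2\langle a,\cdot\rangle^2$ with $\|a\|=1$.

For any vector $x$ and array $y$, put $x_{u,t}=x-Y_{u,t}$ and $x^+=x-\gamma g(y)$. Expanding the square and substituting $x=x_{u,t}+Y_{u,t}$ gives
$$\|x^+\|^2=\|x\|^2-\gamma\big(Q(y)-\gamma\|g(y)\|^2\big)-\gamma\sum_{u,t}p_u(t)\Big[2\langle x_{u,t},y_{u,t}\rangle-(c+1)\|y_{u,t}\|^2\Big].\tag{7}$$
For $\gamma=1$ and any probability vector $\bar p$, we also have
$$x^+=\sum_u\bar p_ux_{u,\tau}-E,\qquad E=\sum_{u,t}(p_u(t)-\bar p_u)y_{u,t}.\tag{8}$$

### A. Proof of Lemma 1

The supremum separates over nodes. For one node, substitute $z_t=1-Y_t$. Its objective becomes
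$$\sum_tp(t)\big[z_t^2-z_{t+1}^2-c(z_t-z_{t+1})^2\big],\qquad z_0=1.$$
We maximize backwards in time. If $\lambda<(c+1)p$, then
$$\sup_{z'}\Big\{p\big[z^2-z'^2-c(z-z')^2\big]+\lambda z'^2\Big\}=\Big[(1-c)p+\frac{c^2p^2}{(c+1)p-\lambda}\Big]z^2=\Phi_p(\lambda)z^2.$$
If $p=\lambda=0$, the supremum is 0. In all other cases it is infinite for $z\ne0$, and it remains infinite at earlier steps. This proves the formula for Λ.

If $Q\ge\gamma g^2$, then $2g-Q\le1/\gamma$. Conversely, suppose $\Lambda\le1/\gamma$. Then $\alpha^2Q(y)-2\alpha g(y)+1/\gamma\ge0$ for all real α, which forces $Q(y)\ge\gamma g(y)^2$. The vector inequality follows by summing over coordinates. ∎

### B. Proof of Theorem 1

Apply (7) to the differences between two runs. Lemma 1 and (6) show that item 1 implies item 2. Item 2 implies item 3. It also implies item 4, because $w^*$ is a fixed point of every round.

Now let $\gamma\Lambda>1$. We show that items 4 and 3 fail.

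*Item 4.* Choose a scalar array $\hat y$, with partial sums $\hat Y$, such that $Q(\hat y)<\gamma g(\hat y)^2$. For small $\vartheta>0$, set
$$\alpha_{u,t}=\hat y_{u,t}/s+\hat Y_{u,t},\qquad a_{u,t}=\Big(\vartheta\alpha_{u,t},\sqrt{1-\vartheta^2\alpha_{u,t}^2}\Big),\qquad F_{u,t}(w)=\tfrac\beta2\langle a_{u,t},w\rangle^2.$$
Start at $x=e_1$. The local steps are $y_{u,t}=s\langle a_{u,t},x_{u,t}\rangle a_{u,t}$. Induction on $t$ gives
$$x_{u,t}=e_1-\vartheta\hat Y_{u,t}e_2+O(\vartheta^2),\qquad y_{u,t}=\vartheta\hat y_{u,t}e_2+O(\vartheta^2).$$
Equality holds in (6), so (7) yields
$$\|x^+\|^2=1-\gamma\vartheta^2\big(Q(\hat y)-\gamma g(\hat y)^2\big)+O(\vartheta^3)>1.$$

The round map is a matrix $B$ with $b=\|Be_1\|>1$. Let $O$ be a symmetric orthogonal matrix exchanging $e_1$ and $Be_1/b$. In every second round use the features $Oa_{u,t}$, whose round map is $OBO$. Since $(OBO)Be_1=b^2e_1$, the error grows geometrically.

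*Item 3.* We use the interpolation theorem of [15]. Finitely many triples $(z_i,g_i,f_i)$ are the points, gradients and values of a convex β-smooth function if and only if, for all $i,j$,
$$f_i\ge f_j+\langle g_j,z_i-z_j\rangle+\|g_i-g_j\|^2/(2\beta).$$

Let $\xi_t=R(1-s/2)^t$. For node $u$ and each $t$, take the triples of the function $F_{u,t}(x)+\beta\xi^2/4$ at the points $(0,\xi_t)$ and $(x_{u,t},\xi_t)$ of $\mathbb R^3$. Pairs with the same $t$ satisfy the inequality, because they come from one convex β-smooth function.

For $t\ne t'$, the third coordinate contributes slack $\beta(\xi_t-\xi_{t'})^2/8$. The other terms do not depend on $R$. For large $R$, a single loss therefore interpolates all the triples of node $u$.

Under these losses, the runs from $(0,R)$ and $(e_1,R)$ visit the prescribed points. Their outputs are at distance $b>1$. ∎

### C. Proof of Theorem 2

Along the flow $\lambda'=(p-\lambda)^2/(cp)$, the quantity $1/(p-\lambda)$ increases at rate $1/(cp)$ when $\lambda\ne p$. Hence $\Phi_p$ is the time-one map of this flow, with the value ∞ representing blow-up.

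By homogeneity, rescale node $u$ so that $\bar p_u=1$. Put $m=\sqrt{1-\varepsilon^2}$. The function $(p-\lambda)^2/p$ is convex in $p$. On $[1-\varepsilon,1+\varepsilon]$ it is largest at $1+\varepsilon$ if $\lambda\le m$, and at $1-\varepsilon$ otherwise. Let $\bar\lambda$ solve the equation with this largest speed, starting from 0. ODE comparison gives $\lambda_u\le\bar p_u\bar\lambda(\tau)$, so $\Lambda\le\bar\lambda(\tau)$.

The solution $\bar\lambda$ reaches $m$ at time $cm/(1+\varepsilon-m)=\tau_2/2$. From any value $\lambda\ge m$, its remaining time to blow-up is
$$\frac{c(1-\varepsilon)}{\lambda-1+\varepsilon}.$$
This equals $\tau_2/2$ at $\lambda=m$ and $c(1-\varepsilon)/\varepsilon$ at $\lambda=1$. Thus $\bar\lambda$ reaches 1 at time $\tau_1$ and blows up at time $\tau_2$. This proves (a) and (b).

For (c), give node 1 the share $(1-\varepsilon)/2$ in the first half of the round and $(1+\varepsilon)/2$ in the second. Node 2 takes the rest. The recursion runs backwards, so the rescaled value of node 1 is at least $m$ after $\tau/2$ steps. It then blows up within the other $\tau/2$ steps. ∎

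### D. Proof of Theorem 3

Take $w^*=0$.

*(a)* In round $k$, let $x=w_k$, let $x_{u,t}$ be the local models, and let $y_{u,t}=\eta A_{u,t}x_{u,t}$. Define
$$D_k=\|x\|^2-\sum_u\bar p_u\|x_{u,\tau}\|^2\in[0,\|x\|^2].$$
By (6) and $s\le1$,
$$D_k\ge c\sum_{u,t}\bar p_u\|y_{u,t}\|^2,\qquad D_k\ge\eta\sum_{u,t}\bar p_u\,x_{u,t}^\top A_{u,t}x_{u,t}.\tag{9}$$

Let $n=\lceil1/s\rceil\le\tau$. For $t<n$ we have $t\le c$, so Cauchy–Schwarz gives $\sum_u\bar p_u\|x-x_{u,t}\|^2\le D_k$. Since $F=\sum_up_u(t)F_{u,t}$,
$$F(x)\le(1+\varepsilon)\sum_u\bar p_u\big(x_{u,t}^\top A_{u,t}x_{u,t}+\beta\|x-x_{u,t}\|^2\big).$$
Averaging over $t<n$ and using (9) gives
$$F(w_k)\le2(1+\varepsilon)\beta D_k.\tag{10}$$

By (8) and Jensen's inequality, $\|w_{k+1}+E\|^2\le\|w_k\|^2-D_k$. Apply Cauchy–Schwarz in the seminorms defined by $A_{u,t}$, then (9), and then (10) for round $k+1$:
$$2|\langle w_{k+1},E\rangle|\le2\varepsilon\sqrt{\frac{2\eta\tau F(w_{k+1})}{1-\varepsilon}D_k}\le4\varepsilon\sqrt{S\,\frac{1+\varepsilon}{1-\varepsilon}D_kD_{k+1}}\le\frac{D_k+D_{k+1}}4.$$
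The last step uses $\varepsilon\le\varepsilon\sqrt S\le1/9$.

Hence $V_k=\|w_k\|^2-D_k/4$ satisfies $V_{k+1}\le V_k-D_k/2$. Since $V_k\ge\frac34\|w_k\|^2$, the norm bound follows, and $\sum_kD_k\le2\|w_0\|^2$. The loss bound follows from (10).

*(b)* Identify $\mathbb R^2$ with $\mathbb C$. Let $L$ be the smallest even integer with $L\ge2\pi\sqrt{\tau/s}$, and put $\omega=\pi/L$. Then
$$L\le9\sqrt{\tau/s},\qquad\omega^2\le\frac s{4\tau},\qquad\omega\le\frac s2.$$
The dataset has equally many copies of each loss $\frac\beta2\langle e^{ij\omega},w\rangle^2$, for $j\in\mathbb Z_L$. Its pooled loss is $\beta|w|^2/4$.

Use $2L$ nodes $(j,\pm)$, and signs $\sigma_t$ to be chosen. At step $t$ of each round, node $(j,\pm)$ receives a fraction $(1\pm\varepsilon\sigma_t)/2$ of the copies of type $j\pm t$. This partitions the dataset and is ε-fluctuating. The local trajectories do not depend on the signs.

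A step on a unit feature $a$ maps $z$ to $(1-\frac s2)z-\frac s2a^2\bar z$. Starting from $x$, node $(j,+)$ is therefore at $q_tx+e^{2ij\omega}r_t\bar x$, where $q_t$ and $r_t$ do not depend on $j$. The variables $M_t=e^{-it\omega}q_t$ and $N_t=e^{it\omega}\bar r_t$ start at $(1,0)$ and obey
$$M_{t+1}=e^{-i\omega}\big[(1-\tfrac s2)M_t-\tfrac s2N_t\big],\qquad N_{t+1}=e^{i\omega}\big[(1-\tfrac s2)N_t-\tfrac s2M_t\big].$$

The $+$ nodes have average $q_tx$, and the $-$ nodes have average $\bar q_tx$. So (2) multiplies $x$ by
$$\operatorname{Re}q_\tau-i\varepsilon\sum_t\sigma_t\operatorname{Im}(q_t-q_{t+1}).\tag{11}$$
Choose the signs so that the sum equals the total variation $W$ of $\operatorname{Im}q_t$. It suffices to show that $\varepsilon W>1$.

The recursion has characteristic polynomial $z^2-(2-s)z\cos\omega+1-s$. At $z=1-h$ with $h=2\omega^2/s\le s/2$, its value is at most $h^2-sh+\omega^2\le0$. Its roots are therefore real, with $z_1\ge1-h$ and $z_2\ge0$. Since $M_0=1$ and $\operatorname{Re}M_1=(z_1+z_2)/2$,
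$$\operatorname{Re}M_t=\frac{z_1^t+z_2^t}2\ge\frac{1-h\tau}2\ge\frac14\qquad(t\le\tau).$$
At $t=(l+\frac12)L$ we have $\operatorname{Im}q_t=(-1)^l\operatorname{Re}M_t$. There are $J\ge\tau/L-\frac12$ such times in the round, and $\operatorname{Im}q_0=0$. Thus
$$W\ge\frac{2J-1}4\ge\frac{\sqrt S}{18}-\frac12.$$
So $\varepsilon W>1$ when $\varepsilon\sqrt S>27$. ∎

### E. Proof of Theorem 4

With strong convexity, the differences in (6) satisfy $\langle x,y\rangle\ge(ss'\|x\|^2+\|y\|^2)/(s+s')$ [17, Thm. 2.1.12]. Hence
$$2\|x\|\big(\|x\|-\|x-y\|\big)\ge\|x\|^2-\|x-y\|^2\ge\frac{2ss'\|x\|^2+(2-s-s')\|y\|^2}{s+s'}\ge2\varepsilon_1\|x\|\|y\|.$$
Summing over steps gives $\|x_{u,\tau}\|+\varepsilon_1\sum_t\|y_{u,t}\|\le\|x\|$ for each node. By (8), $\|x^+\|\le\|x\|$ whenever $\varepsilon\le\varepsilon_1$.

For the converse, work in $\mathbb C$. As $A$ ranges over symmetric matrices with eigenvalues μ and β, the ratio $\zeta=((I-\eta A)x)/x$ traces the circle with diameter $[1-s,1-s']$. Fix such a ζ with $\operatorname{Im}\zeta>0$.

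Start at $x=1$. Choose the losses of node 1 so that its state $q_t$ is multiplied alternately by ζ and $\bar\zeta$. Give node 2 the conjugate trajectory, and use the shares $(1\pm\varepsilon\sigma_t)/2$. The output is again (11). As $\tau\to\infty$, the total variation of $\operatorname{Im}q_t$ tends to $2\operatorname{Im}\zeta/(1-|\zeta|^2)$.

Write $\zeta=X+Re^{i\psi}$, where $X$ and $R$ are the center and radius of the circle. Then
$$\min_{0<\psi<\pi}\frac{1-X^2-R^2-2XR\cos\psi}{2R\sin\psi}=\frac{\sqrt{(1-(X-R)^2)(1-(X+R)^2)}}{2R}=\varepsilon_2.$$
For $\varepsilon>\varepsilon_2$ and large τ, the best choice of ζ and of the signs therefore gives an output of modulus above 1. The reflection argument of Appendix B then gives divergence. ∎

### F. Proof of Theorem 5

For one node, put
$$d_t=w_u(t)-v(t),\quad y_t=\eta\big[\nabla F_{u,t}(w_u(t))-\nabla F_{u,t}(v(t))\big],\quad b_t=\nabla F_{u,t}(v(t))-\nabla F_t(v(t)).$$
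Then $d_{t+1}=d_t-y_t-\eta b_t$ and $\|b_t\|\le\delta$. By (6), $\|d_t\|\le\eta\delta t$ and
$$\|d_{t+1}\|^2\le\|d_t\|^2-c\|y_t\|^2+\eta^2\delta^2(2t+1).$$
It follows that $\|\sum_ty_t\|\le2\eta\delta\tau$ and $\sum_t\|y_t\|\le\eta\delta\tau\sqrt{\tau/c}\le\eta\delta\tau\sqrt S$.

Now $\mathcal A(w)-v(\tau)=-\sum_{u,t}p_u(t)y_{u,t}$. Splitting $p_u(t)$ into $\bar p_u$ and the remainder proves the upper bound.

For the lower bound, let $\tau=2n$ and $w=0\in\mathbb R^2$. In the first $n$ steps, use equal loads and the losses $\mp\delta\langle e_1,w\rangle$. The local models reach $\pm x_n$ with $\|x_n\|=\eta\delta n$, and their contributions to (2) cancel.

In the remaining steps, give both nodes the loss $\frac\beta2\langle a_t,w\rangle^2$. Choose the unit vector $a_t$ so that the step $y_t$ of node 1 has length $\ell=\|x_n\|/\sqrt{2cn}$. This is possible: equality in (6) keeps $\|x_t\|^2\ge\|x_n\|^2/2$, and $s^2cn\ge1$ then gives $\ell\le s\|x_t\|$.

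With shares $(1\pm\varepsilon\sigma_t)/2$, we get $v(\tau)=0$ and $\mathcal A(0)=-\varepsilon\sum_{t\ge n}\sigma_ty_t$. Averaging over directions gives a unit vector $e$ with $\sum_{t\ge n}|\langle e,y_t\rangle|\ge2n\ell/\pi$. Taking $\sigma_t$ to be the sign of $\langle e,y_t\rangle$ gives
$$\|\mathcal A(0)\|\ge\frac{2\varepsilon n\ell}\pi\ge\frac{\eta\delta\tau\,\varepsilon\sqrt S}{\pi\sqrt8}\ge\frac{\eta\delta\tau\,\varepsilon\sqrt S}9.\qquad∎$$

### G. Proofs of Proposition 1 and Theorem 6

*Proposition 1.* Let $\pi_u=\max_tp_u(t)/P$. With the stated rates, (2) equals $\sum_u\pi_uw_u(\tau)$. Every local rate is at most $\eta P\le2/\beta$, so every local step is nonexpansive, and so is the average.

Conversely, give each node the loss $\beta\|w\|^2/2$ at one step where its share peaks, and zero loss otherwise. Then $\mathcal A(w)=(1-\eta\beta P)w$ for any local rates. Stability forces $\eta\beta P\le2$. ∎

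*Theorem 6.* A single step has index $\eta\hat\beta/2\le1$, so the schedule produced is feasible. Every subinterval of a feasible round is also feasible: set the losses to zero outside it and apply Theorem 1 with $\hat\beta$.

Let $(t_k)$ be the algorithm's schedule and $(t'_k)$ any feasible schedule. Suppose $t'_k\le t_k$ and $t'_{k+1}>t_{k+1}$. Then $[t_k,t_{k+1}+1)$ lies inside a feasible round, so the algorithm would not have aggregated at $t_{k+1}$. By induction $t'_k\le t_k$ whenever both are defined, which proves optimality.

For the loss bound, write $g_{u,t}=\nabla F_{u,t}(w_u(t))$ and $g^*_{u,t}=\nabla F_{u,t}(w^*)$. In each round apply (7) with $x=w-w^*$, $y_{u,t}=\eta g_{u,t}$ and $c+1=2/(\eta\hat\beta)$. Lemma 1 and telescoping give
$$\sum_{u,t}p_u(t)\Big[\langle g_{u,t},w_u(t)-w^*\rangle-\frac{\|g_{u,t}\|^2}{\hat\beta}\Big]\le\frac{\|w_0-w^*\|^2}{2\eta}.$$
Smooth convexity bounds the inner product below by
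$$F_{u,t}(w_u(t))-F_{u,t}(w^*)+\frac{\|g_{u,t}-g^*_{u,t}\|^2}{2\beta}.$$
The claim follows from $\|g_{u,t}\|^2\le2\|g_{u,t}-g^*_{u,t}\|^2+2\|g^*_{u,t}\|^2$ and $\hat\beta\ge4\beta$. ∎
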